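\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Full-Rate Fluid Streaming Over Arbitrary Overlays:\\ A Tight Conductance Bound on Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much delay a peer-to-peer network must accept in order to stream at exactly its capacity. Earlier logarithmic delay guarantees need a specially built or random overlay, or give up part of the rate. We consider any strongly connected overlay, with arbitrary degrees and link capacities and any number of sources. When the stream can be divided arbitrarily (the fluid model), we show that every feasible rate is carried by spanning trees of depth $O(\phi^{-1}\log W)$. Here $\phi$ is the conductance of the overlay and $W$ is its volume divided by the streaming rate. The bound is tight, already for unions of two Hamiltonian cycles. A variant gives full-rate fluid delay within a constant factor of the diameter on every connected simple arc-transitive graph of degree at least three. For indivisible chunks, we show that a simple digraph on $N$ peers with connectivity $k\ge C\phi^{-2}\log^2N$ from the source has $k$ arc-disjoint spanning trees of depth $O(\phi^{-1}\log N)$, where $C$ is an absolute constant. The key theoretical step is to show that, under any link prices, the slack in the dual of the cheapest-tree problem pays for enough shortcuts to make the tree shallow.
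\end{abstract}

\section{Introduction}

A live stream has to reach every viewer at its full rate, and it has to reach them soon. In a peer-to-peer (P2P) network, the peers relay the stream over an overlay in which each peer talks only to its neighbors. Taken separately, the two requirements are well understood. By Edmonds' theorem \cite{Edmonds}, the highest rate equals the smallest cut, and it is achieved by splitting the stream over spanning trees. The smallest delay is governed by the diameter, which is logarithmic if the overlay has good conductance. However, the trees in Edmonds' theorem may be as deep as the network is large, while a single shortest-path tree may carry only a small part of the capacity.

Kim and Srikant \cite{KS12} addressed both requirements on the union of random Hamiltonian cycles. They obtained a $1-\eps$ fraction of the capacity with $O(\log N)$ delay, where $N$ is the number of peers and the constant grows as $\eps\to0$. In \cite{KS13}, they obtained the full rate for all but a vanishing fraction of the peers of a random regular digraph. Both analyses need the overlay to be uniformly random. This assumption fails once peers prefer nearby neighbors, have unequal bandwidth, or leave in a way that depends on the topology. They also point out in \cite{KS12} that a small diameter, which suffices for hash-table lookups \cite{LawSiu}, does not suffice for streaming. It is thus natural to ask which property of an overlay does suffice.

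In this paper, we show that conductance is such a property, with no loss in rate and no other condition on the overlay. Our contributions are as follows.
\begin{enumerate}
\item In the fluid model, every strongly connected overlay streams at any feasible rate, including its exact capacity, with delay $O(\phi^{-1}\log W)$ (Theorem~\ref{thm:main}). Here $\phi$ is the conductance and $W$ is the volume divided by the rate. The constant is absolute, and the upload and download capacities of a peer need not be equal. The bound has the same order as the classical conductance bound on the diameter alone, and it is tight (Proposition~\ref{prop:lower}).
\item In the same model, we bound the full-rate delay in terms of the cost of all-to-all routing (Theorem~\ref{thm:route}). On connected simple arc-transitive graphs of degree at least three, which may be poor expanders, this gives delay of the order of the diameter (Corollary~\ref{cor:trans}).
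\item If the overlay is a simple digraph with connectivity $k\ge C\phi^{-2}\log^2N$ from the source, then chunks need not be divided. All $k$ trees of Edmonds' theorem can be given depth $O(\phi^{-1}\log N)$ (Theorem~\ref{thm:int}).
\end{enumerate}
We emphasize that these are existence results for a fixed overlay. We do not give a distributed protocol. For sparse overlays, our results use the fluid model, whereas \cite{KS12} uses whole chunks.

The paper proceeds as follows. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:examples} explains the difficulty and our approach through two examples. Section~\ref{sec:model} gives the model and the results. In Section~\ref{sec:price}, we reduce the fluid problem to finding one cheap backbone. Sections~\ref{sec:depth} and~\ref{sec:route} construct this backbone from conductance and from routing, respectively. Section~\ref{sec:int} treats indivisible chunks, and Section~\ref{sec:concl} concludes.

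\section{Related Work}\label{sec:related}

Work on P2P streaming falls into two groups. In the first, the designer chooses the overlay, and optimal or near-optimal rates can be combined with small depth \cite{Kumar,Liu,VV}. Explicit shallow packings are also known for particular topologies, such as the hypercube \cite{JH}. In the second, the overlay is given. Capacity can then be reached by decentralized forwarding \cite{Massoulie} or approximated by price-based tree selection \cite{Sengupta}, but these results do not bound the delay logarithmically. The random overlays of \cite{KS12,KS13} are the closest earlier work.

Shallow tree packings have also been studied in distributed computing. For an undirected graph with edge connectivity $k$, diameter $D$ and minimum degree $\delta$, Chuzhoy, Parter and Tan \cite{CPT} find $\lfloor k/2\rfloor$ trees of diameter $O((101k\ln N)^D)$ that use each edge at most twice. Chandra et al.\ \cite{Chandra} find $\Omega(k/\log N)$ trees of diameter $O(N\log N/\delta)$ in simple graphs. On random graphs, Paramonov and Wattenhofer \cite{PW} find $\delta$ shallow trees with polylogarithmic congestion. Dragani\'c et al.\ \cite{Draganic} find $(1-\eps)d$ independent trees in pseudorandom $d$-regular graphs. Each of these loses a factor in the number of trees or in congestion. Lee et al.\ \cite{Lee} keep the exact number of undirected trees in a simple graph, with diameter $O(N/\delta)$, which is polynomial in sparse graphs. High connectivity and small diameter together do not give shallow packings \cite{GK,CPT}. The time to broadcast a finite message, with and without coding, is studied in \cite{EGP}.

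We use several known ideas. The laminar dual of the cheapest-tree problem is due to Fulkerson \cite{Fulkerson}. Adding shortcuts to a cheap tree at regular intervals is the basis of shallow-light trees \cite{KRY}, whose cost exceeds that of the cheapest tree by a constant factor. We also use region growing \cite{LR}, random intermediate nodes \cite{VB}, exponential load potentials \cite{Aspnes}, and cut sampling \cite{Karger}. What is new here is the accounting that charges all shortcuts to dual slack, so that no factor is lost.

\section{Tight Sets and Shortcuts}\label{sec:examples}

Consider two directed Hamiltonian cycles on the same peers, with capacity $1/2$ on each arc. The streaming capacity is one. At this rate, every peer other than the source needs all of its incoming capacity.

As a first example, suppose that the first cycle contains $(u,v)$ and the second contains $(v,u)$. The pair $\{u,v\}$ is then entered by capacity exactly one. Every tree enters the pair at least once, so at full rate every tree must enter it \emph{exactly} once. A shortest-path tree that enters it twice cannot carry even a tiny share of the stream. Thus, we cannot simply mix a shallow packing of lower rate with a deep packing of full rate.

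As a second example, take the first cycle as a tree, and mark every $\ell$-th peer along it, starting at a random offset. Feed each marked peer by a short path from one randomly chosen hub. The depth falls to $\ell$ plus the length of these paths. If the overlay routes well and $\ell$ is large, the paths use a small fraction of each link in expectation. But no link has spare capacity for them.

The way out is to look at sets instead of links. A tree has to enter a set only once. If the conductance is $\phi$, a set with more than $2/\phi$ peers on both sides has at least twice the capacity needed for that. Linear programming duality turns this surplus into a budget for shortcuts. The sets without surplus are very small or very large, and we will enter them exactly once.

\section{System Model}\label{sec:model}

\subsection{Overlay and Streaming Schemes}

The overlay is a strongly connected loopless digraph $G=(V,E)$ with $N\ge2$ peers and capacities $c(e)>0$. Parallel arcs are allowed. For $X\subseteq V$, let $c^-(X)$ be the capacity of the arcs entering $X$. Let $\vol(v)$ be the total capacity of the arcs into and out of $v$, and let $\vol(X)=\sum_{v\in X}\vol(v)$. The \emph{conductance} is
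\[
\phi=\min_{\emptyset\ne X\subsetneq V}\frac{c^-(X)}{\min\{\vol(X),\vol(V\setminus X)\}}\in(0,1].
\]
Trees are directed away from their roots, and $\log$ is to base two.

Each peer $v$ generates content at rate $b(v)\ge0$, and every peer wants all of the content. The total rate is $\lambda=b(V)>0$. We call $b$ \emph{feasible} if
\begin{equation}\label{eq:cut}
c^-(X)\ge b(V\setminus X)\qquad\text{for all nonempty }X\subseteq V.
\end{equation}
This condition is necessary for any method of transmission. With a single source, it says that $\lambda$ is at most the minimum cut. Applying it to $\{v\}$ and $V\setminus\{v\}$ gives $\vol(v)\ge\lambda$. Hence $W\triangleq\vol(V)/\lambda\ge N$.

A \emph{scheme with delay $D$} assigns rates $x_T\ge0$ to spanning trees of depth at most $D$, so that
\[
\sum_{T\text{ rooted at }v}x_T=b(v)\quad(v\in V),\qquad \sum_{T\ni e}x_T\le c(e)\quad(e\in E).
\]
In each timeslot, the root of $T$ releases an amount $x_T$ of content, and every peer forwards along $T$ what it received in the previous timeslot. No link is overloaded, and all content reaches all peers within $D$ timeslots. This is the \emph{fluid model}.

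\subsection{Bounds on Streaming Rate and Delay}

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
For every strongly connected overlay and every feasible $b$, there is a fluid scheme with delay at most $C\phi^{-1}\log W$.
\end{theorem}

For example, take \emph{any} $M$ Hamiltonian cycles with capacity $1/M$ per arc, so that each peer has unit upload bandwidth. Rate one is feasible and $W=2N$. Hence every peer can be served at rate one with delay $O(\phi^{-1}\log N)$, however the cycles were formed. The next proposition, proved in the appendix, shows that this cannot be improved.

\begin{proposition}\label{prop:lower}
For every integer $t\ge1$ and every sufficiently large $n\ge t$, there is a union of two Hamiltonian cycles on $N=tn$ peers with $\phi=\Theta(1/t)$ in which, for every source, some peer is $\Omega(\phi^{-1}\log N)$ hops away.
\end{proposition}

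Conductance can be replaced by a routing parameter similar to the flow number of \cite{KolS}. For $R\ge1$, call the overlay \emph{$R$-routable} if there are random paths $P_{uv}$ from $u$ to $v$, each with at most $R$ arcs, such that
\begin{equation}\label{eq:route}
\frac{\lambda}{N}\sum_{u,v\in V}P[e\in P_{uv}]\le R\,c(e)\qquad(e\in E).
\end{equation}
For $0<\eps\le1$ and $\tau\ge1$, say that the overlay has \emph{slack $(\eps,\tau)$} if $c^-(X)\ge(1+\eps)\lambda$ whenever both $X$ and $V\setminus X$ have more than $\tau$ peers. Every overlay has slack $(1,2/\phi)$. Summing (\ref{eq:route}) over a cut shows that an $R$-routable overlay has slack $(1,4R)$.

\begin{theorem}\label{thm:route}
If $b$ is feasible and the overlay is $R$-routable with slack $(\eps,\tau)$, then there is a fluid scheme with delay at most $C(\tau+1/\eps)R$.
\end{theorem}

\begin{corollary}\label{cor:trans}
Take a connected simple arc-transitive graph of degree $d\ge3$, with unit capacity in each direction of each edge. Any source has a fluid scheme of rate $d$ whose delay is at most $C$ times the diameter.
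\end{corollary}

Our last result needs no division of chunks. A digraph is \emph{simple} if it has no parallel arcs; opposite arcs are allowed.

\begin{theorem}\label{thm:int}
Let $G$ be a simple strongly connected digraph with unit capacities, and let $s\in V$. Suppose that at least $k$ arcs enter every nonempty set not containing $s$, and that $k\ge C\phi^{-2}\log^2N$. Then $G$ has $k$ arc-disjoint spanning trees rooted at $s$, each of depth $O(\phi^{-1}\log N)$.
\end{theorem}

\section{Throughput Analysis}\label{sec:price}

In this section, we reduce Theorems~\ref{thm:main} and~\ref{thm:route} to finding a cheap backbone. We first replace the capacity constraints by prices. We then identify the sets that must be entered exactly once, and finally add shortcuts to a cheapest tree.

\subsection{Link Prices}

Scale the capacities and rates so that $\lambda=1$. Add a node $r$, with an arc $(r,v)$ of capacity $b(v)$ whenever $b(v)>0$. Call the result $G^+=(V\cup\{r\},E^+)$. By (\ref{eq:cut}), every nonempty $X\subseteq V$ is entered in $G^+$ by capacity
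\[
\hat c(X)\triangleq c^-(X)+b(X)\ge1.
\]
For prices $w:E^+\to[0,\infty)$, write $\langle w,c\rangle=\sum_{e\in E^+}w(e)c(e)$.

\begin{lemma}\label{lem:sep}
Suppose that, for every $w\ge0$, there is a spanning tree $T$ of $G^+$ rooted at $r$, of depth at most $D$, with $w(T)\le\langle w,c\rangle$. Then there is a scheme with delay $D$.
\end{lemma}
\begin{IEEEproof}
Consider the vectors that dominate a convex combination of the incidence vectors of spanning trees of depth at most $D$. They form a nonempty closed convex set that is closed upward. If $c$ were outside it, a separating hyperplane would give $w\ge0$ with $w(T)>\langle w,c\rangle$ for all these trees. Hence $c$ dominates such a combination. Every tree uses an arc out of $r$, and these arcs have total capacity one. So each tree in the combination uses exactly one of them, and each of them is saturated. Deleting $r$ gives the scheme.
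\end{IEEEproof}

Fix $w$ from now on. The following lemma is standard \cite{Fulkerson}; the appendix includes its proof. A family of sets is \emph{laminar} if any two members are disjoint or nested.

\begin{lemma}\label{lem:dual}
There are a laminar family $\cL$ of nonempty subsets of $V$ and numbers $y_X>0$ such that
\[
w'(e)\triangleq w(e)-\sum_{X\in\cL:\ e\text{ enters }X}y_X\ge0\qquad(e\in E^+).
\]
Moreover, calling $e$ \emph{free} if $w'(e)=0$, the following hold.
\begin{enumerate}
\item There is a spanning tree $T^*$ of free arcs, rooted at $r$, that enters each member of $\cL$ exactly once.
\item For $X\in\cL$ and $v\in X$, there is a tree $T_{X,v}$ of free arcs with vertex set $X$ and root $v$. It enters each member $X'\subseteq X$ once if $v\notin X'$, and never if $v\in X'$.
\end{enumerate}
\end{lemma}

Thus $w(T^*)=\sum_Xy_X$, and the amount that we may spend beyond this is
\begin{equation}\label{eq:budget}
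\langle w,c\rangle-\sum_Xy_X=\langle w',c\rangle+\sum_Xy_X\big(\hat c(X)-1\big)\ge0.
\end{equation}

\subsection{Clusters and Tolls}

Suppose that the overlay has slack $(\eps,\tau)$, and fix an integer $\ell\ge\tau$. We aim for depth $8\ell$. If $N\le8\ell$, then $T^*$ already meets the condition of Lemma~\ref{lem:sep}. We therefore assume $N>8\ell$.

Call $X\in\cL$ \emph{loose} if $\hat c(X)\ge1+\eps$, and \emph{narrow} otherwise. A narrow member either has at most $\tau$ peers or misses at most $\tau$ peers. The maximal narrow members of the first kind, together with each remaining peer by itself, partition $V$. We call the parts \emph{clusters}. By laminarity, each member of $\cL$ lies inside a cluster or is a union of clusters.

The narrow members of the second kind intersect pairwise, so they form a chain. Let $H$ be the smallest of them, or let $H=V$ if there is none. Then $H$ is a union of clusters, $|V\setminus H|\le\tau$, and $c^-(H)<2$.

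Let $\tilde G$ be obtained from $G[H]$ by contracting each cluster $K$ to a node of \emph{size} $|K|$ and deleting loops. The \emph{span} of a path through clusters is the total size of its nodes other than the first. Define
\[
a(e)=w'(e)+\sum_{\text{loose }X:\ e\text{ enters }X}y_X,\qquad A=\langle a,c\rangle.
\]
The \emph{toll} of $e$ is $\alpha(e)=a(e)/A$, or zero if $A=0$. In both cases, $a=A\alpha$ and $\langle\alpha,c\rangle\le1$. A loose set satisfies $\hat c(X)-1\ge\eps\hat c(X)/2$, so (\ref{eq:budget}) gives
\begin{equation}\label{eq:slack}
\langle w,c\rangle\ge\sum_Xy_X+\frac{\eps A}{2}.
\end{equation}

\subsection{Adding Shortcuts}

We say that $\tilde G$ \emph{has $\ell$-backbones} if, for every set $Y$ of nodes containing at least $\ell$ peers, there are a node $h$ and the following paths in $\tilde G$, all of span at most $\ell$:
\begin{itemize}
\item[(B1)] a path $P_0$ from a node of $Y$ to $h$, with $\alpha(P_0)\le\eps/4$;
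\item[(B2)] a path $P_K$ from $h$ to each of certain \emph{served} nodes $K$, where the other nodes of $\tilde G$ contain at most $\ell$ peers in total, and $\sum_K|K|\,\alpha(P_K)\le\eps\ell/4$.
\end{itemize}

\begin{proposition}\label{prop:tree}
If $\tilde G$ has $\ell$-backbones, then $G^+$ has a spanning tree $T$ rooted at $r$, of depth at most $8\ell$, with $w(T)\le\langle w,c\rangle$.
\end{proposition}
\begin{IEEEproof}
Since $T^*$ enters each cluster once, it induces a tree $\tilde T^*$ on $r$ and all the clusters. List the clusters with parents before children. Stop as soon as the listed clusters inside $H$ contain at least $\ell$ peers, and let $Y$ be the set of these clusters. Each is reached in $\tilde T^*$ with span at most $\ell+2\tau$. Take the paths in (B1) and (B2) for this $Y$.

For a served cluster $K$, let $z(K)$ be the total size of the served clusters on its path in $\tilde T^*$, including $K$. Choose $j$ uniformly modulo $\ell$. Mark $K$ if the interval $(z(K)-|K|,z(K)]$ contains an integer congruent to $j$. This has probability at most $|K|/\ell$. Let $B$ be the union of $P_0$ and the paths $P_K$ to the marked clusters. Then $E[\alpha(B)]\le\eps/2$, so we may fix $j$ with $a(B)\le\eps A/2$.

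In $\tilde T^*\cup B$, each marked cluster is reached from $r$ with span at most $3\ell+2\tau$. On a stretch of $\tilde T^*$ without marked clusters, the served clusters have total size less than $\ell$, and the others have total size at most $\ell+\tau$. Hence every cluster is reached with span at most $5\ell+3\tau\le8\ell$. Take a tree of minimum-span paths from $r$ in $\tilde T^*\cup B$. Whenever it enters a cluster $K$ of several peers at $v$, add $T_{K,v}$. The result is a spanning tree $T$ of depth at most $8\ell$.

It remains to bound the price of $T$. All its arcs outside $B$ are free. A member of $\cL$ inside a cluster is entered exactly once. Any other member is entered by at most one arc of $T^*$, and possibly by arcs of $B$. If such a member is narrow, it contains $H$, so no arc of $B$ enters it. Therefore
\[
w(T)\le\sum_Xy_X+a(B)\le\sum_Xy_X+\frac{\eps A}{2}\le\langle w,c\rangle,
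\]
where the last inequality is (\ref{eq:slack}).
\end{IEEEproof}

\section{Depth of the Backbone}\label{sec:depth}

We now construct backbones from conductance. The construction is needed again in Section~\ref{sec:int}, so we state it for a general digraph with capacities $c$, in which each node $K$ has a size $|K|$ and a volume $\vol(K)$. Let $U$ be the total volume, and let $m(X)=\min\{\vol(X),U-\vol(X)\}$. In this section, $c^-$ refers to this digraph. For some $\phi\in(0,1]$ and $W$, assume that
\begin{itemize}
\item[(E1)] $1\le|K|\le\min\{2/\phi,\vol(K)\}$ and $|K|\,c^-(K)\le2\vol(K)$ for every node $K$;
\item[(E2)] $c^-(X)\ge\phi\,m(X)-2$ for every set $X$ of nodes;
\item[(E3)] $128/\phi\le U\le W$.
\end{itemize}
Let $\Lambda=\phi^{-1}\log W$. The goal of this section is the following proposition.

\begin{proposition}\label{prop:backbone}
Assume (E1)--(E3), and let $\alpha\ge0$ be tolls with $\langle\alpha,c\rangle\le1$. For every set $Y$ with $\vol(Y)\ge8/\phi$, there are a node $h$ and the following paths, all of span at most $315\Lambda$:
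\begin{enumerate}
\item a path $P_0$ from a node of $Y$ to $h$, with $\alpha(P_0)\le300/(\phi\,\vol(Y))$;
\item paths $P_K$ from $h$ to all nodes $K$ outside a set of volume less than $8/\phi$, with $\sum_K\vol(K)\alpha(P_K)\le860\Lambda$.
\end{enumerate}
\end{proposition}

The proof has three steps. In Step (i), we show that a large set reaches almost everything by short, cheap paths. In Step (ii), we show that many single nodes, called hubs, reach a large set very cheaply. In Step (iii), we go from $Y$ to a hub once, and from that hub to the other nodes.

\subsection{Expansion and Contraction}

\begin{lemma}\label{lem:step}
Suppose $m=m(Y)\ge8/\phi$. The nodes reachable from $Y$ by a path of span at most $11/\phi$ and toll at most $11/(\phi m)$ have volume at least $\vol(Y)+m/2$.
\end{lemma}
\begin{IEEEproof}
Give an arc $e$ into $K$ the length $|K|+m\alpha(e)$. Let $d(K)$ be the distance from $Y$ to $K$, and let $Y_t=\{K:d(K)\le t\}$. It suffices to rule out $\vol(Y_{11/\phi}\setminus Y)<m/2$.

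Suppose that this holds. For $0\le t\le9/\phi$, we have $m(Y_t)\ge m/2$. By (E2), the capacity leaving $Y_t$ is at least $\phi m/2-2\ge\phi m/4$. Its integral over $[0,9/\phi]$ is thus at least $9m/4$.

An arc $e$ from $J$ to $K$ leaves $Y_t$ exactly when $d(J)\le t<d(K)$. This requires $K\notin Y$, and lasts for time at most $|K|+m\alpha(e)$. If $d(K)>11/\phi$, then $|K|\le2/\phi$ gives $d(J)+m\alpha(e)>9/\phi$, so the time within $[0,9/\phi]$ is at most $m\alpha(e)$. By (E1), the integral is at most $m+2\vol(Y_{11/\phi}\setminus Y)<2m$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:flood}
Suppose $\vol(Y)\ge8/\phi$ and $x\ge8/\phi$. All nodes outside a set of volume less than $x$ are reachable from $Y$ by paths of span at most $55\Lambda$ and toll at most
\[
\frac{33}{\phi}\Big(\frac1{\vol(Y)}+\frac1x\Big).
\]
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:step} repeatedly to the reached set, as long as the unreached volume is at least $x$. While the reached volume is at most $U/2$, each step multiplies it by at least $3/2$. The values $1/m$ in these steps sum to at most $3/\vol(Y)$. After that, each step at least halves the unreached volume, and the values $1/m$ sum to at most $2/x$. There are at most $5\log W$ steps in all. Concatenate the paths and erase any cycles.
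\end{IEEEproof}

\subsection{Existence of Hubs}

For Step (ii), give an arc $e$ into $K$ the length $\mathrm{len}(e)=|K|+U\alpha(e)$. Call $h$ a \emph{hub} if the nodes within distance $260\Lambda$ from $h$ have volume at least $U/16$.

\begin{lemma}\label{lem:hub}
The hubs have total volume at least $U/8$.
\end{lemma}
\begin{IEEEproof}
Let $\mu(K)=\vol(K)+\sum_{e\text{ into }K}c(e)\,\mathrm{len}(e)$. Then $\mu(K)\ge1$, and by (E1) the total of $\mu$ is at most $4U$. Put $t_0=65/\phi$.

In any induced subgraph, fix a node $K$. Let $B_t$ be the set of nodes that reach $K$ within distance $t$ in that subgraph. For some integer $0\le i\le\log(4U)$, we have $\mu(B_{(i+1)t_0})\le2\mu(B_{it_0})$. An arc $e$ enters $B_t$ for time at most $\mathrm{len}(e)$, and only while its head lies in $B_t$. So the integral over $[it_0,(i+1)t_0]$ of the capacity entering $B_t$ is at most $\mu(B_{(i+1)t_0})$. Hence, for some $t\le(i+1)t_0\le260\Lambda$, the capacity entering $B_t$ within the subgraph is at most $2\mu(B_t)/t_0$.

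Call $K$ \emph{poor} if the nodes that reach it within distance $260\Lambda$ in the whole digraph have volume less than $U/4$. Suppose that the poor nodes have volume at least $U/4$. Repeatedly delete a ball as above around a remaining poor node, until the deleted set $X$ has volume at least $U/4$. Then $\vol(X)<U/2$, and
\[
c^-(X)\le8U/t_0<\phi U/8\le\phi U/4-2.
\]
This contradicts (E2).

The poor nodes therefore have volume less than $U/4$. Summing $\vol(J)\vol(K)$ over the pairs in which $J$ reaches $K$ within distance $260\Lambda$ gives at least $3U^2/16$. The pairs in which $J$ is not a hub contribute at most $U^2/16$, and the lemma follows.
\end{IEEEproof}

\subsection{Completing the Backbone}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:backbone}]
By Lemma~\ref{lem:hub} and Lemma~\ref{lem:flood} with $x=U/8$, some hub $h$ is reached from $Y$ with span at most $55\Lambda$. The toll is at most $33\phi^{-1}(1/\vol(Y)+8/U)\le300/(\phi\,\vol(Y))$. This gives $P_0$.

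The hub reaches a set of volume at least $U/16$ with span at most $260\Lambda$ and toll at most $260\Lambda/U$. Let $\beta(K)$ be the least toll of a path from $h$ to $K$ of span at most $315\Lambda$, with $\beta(K)=\infty$ if there is none. Applying Lemma~\ref{lem:flood} to that set shows that, for every $x\ge8/\phi$, the nodes with
\[
\beta(K)>\frac{788\Lambda}{U}+\frac{33}{\phi x}
\]
have volume less than $x$.

List the nodes in decreasing order of $\beta$, and let $x_K$ be the total volume up to and including $K$. The nodes with $x_K<8/\phi$ have volume less than $8/\phi$, and we discard them. Each other node has $\beta(K)\le788\Lambda/U+33/(\phi x_K)$. Since $\sum_K\vol(K)/x_K\le1+\ln U\le2\log W$, the sum of $\vol(K)\beta(K)$ over these nodes is at most $854\Lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Use Section~\ref{sec:price} with $\eps=1$, $\tau=2/\phi$ and $\ell=\lceil3440\Lambda\rceil$. Give each node of $\tilde G$ the volume that its cluster has in $G$.

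Every peer has volume at least one, so $|K|\le\vol(K)$. A cluster of several peers is narrow, so it is entered by capacity less than $2$. A single peer is entered by capacity at most its volume. This gives (E1). The arcs entering $H$ have capacity less than $2$, so the definition of $\phi$ gives (E2). Finally, $7\ell\le|H|\le U\le W$ gives (E3).

A set $Y$ with at least $\ell$ peers has volume at least $1200/\phi$, and $860\Lambda\le\ell/4$. Hence Proposition~\ref{prop:backbone} shows that $\tilde G$ has $\ell$-backbones. Proposition~\ref{prop:tree} and Lemma~\ref{lem:sep} give a scheme with delay $8\ell$.
\end{IEEEproof}

\section{Overlays With Short Routes}\label{sec:route}

When the overlay is routable, we obtain the backbone by routing through a random intermediate peer. The only complication is that the paths must stay inside $H$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:route}]
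Use Section~\ref{sec:price} with $\ell=\lceil64(\tau+1/\eps)R\rceil$. We show that $\tilde G$ has $\ell$-backbones.

Call a path \emph{inner} if it lies in $H$. A path that is not inner either ends outside $H$ or uses an arc entering $H$. By (\ref{eq:route}), the expected number of pairs $(u,v)$ for which $P_{uv}$ is not inner is at most $(\tau+2R)N$. Let $x$ be a uniformly random peer. Call $v$ \emph{good} if each of $P_{vx}$ and $P_{xv}$ is inner with probability at least $3/4$. By Markov's inequality, at most $8(\tau+2R)\le\ell/2$ peers are not good.

Let $\sigma(v)=E[\alpha(P_{vx})+\alpha(P_{xv})]$. By (\ref{eq:route}), $\sum_v\sigma(v)\le2R$. If $u$ and $v$ are good, then $P_{ux}$ and $P_{xv}$ are both inner with probability at least $1/2$. Conditioning on this event, we find a path in $\tilde G$ from the cluster of $u$ to that of $v$, of span at most $2R\tau\le\ell$ and toll at most $2(\sigma(u)+\sigma(v))$.

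Let $Y$ contain at least $\ell$ peers. There are a good peer $u$ in $Y$ with $\sigma(u)\le4R/\ell$ and a good peer $u'$ with $\sigma(u')\le4R/N$. Let $h$ be the cluster of $u'$. The path from $u$ to $u'$ has toll at most $16R/\ell\le\eps/4$, which gives (B1).

Serve each cluster $K$ in which at least half of the peers are good. The other clusters contain at most $\ell$ peers. Let $P_K$ be the path from $u'$ to the good peer of $K$ with least $\sigma$. Then
\[
\sum_K|K|\,\alpha(P_K)\le2N\sigma(u')+4\sum_v\sigma(v)\le16R\le\eps\ell/4,
\]
which gives (B2). Proposition~\ref{prop:tree} and Lemma~\ref{lem:sep} finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:trans}]
Let $P_{uv}$ be a uniformly random shortest path, and let $R$ be the diameter. By symmetry, all $Nd$ arcs have the same expected load, which is at most $NR/d$. So (\ref{eq:route}) holds with $\lambda=d$. By Lemma~\ref{lem:atom} in the appendix, every cut with at least two peers on each side has at least $4d/3$ edges. Hence rate $d$ is feasible, and the overlay has slack $(1/3,1)$. Theorem~\ref{thm:route} applies.
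\end{IEEEproof}

\section{Indivisible Chunks}\label{sec:int}

We now prove Theorem~\ref{thm:int}. We divide the $k$ trees into small groups, and give the trees of each group arc-disjoint shallow backbones through a common set of peers. One tree per group is completed by leaves. The others are completed by Edmonds' theorem, and may be deep. Finally, we shorten them by exchanging arcs with those leaves.

In this section, $\Lambda=\phi^{-1}\log N$ and $k\ge C\Lambda^2$ with $C$ large. Since $N>k$, the number $N$ is large too. Let $V'=V\setminus\{s\}$. For $v\in V'$, let $d(v)$ be its total degree and $d^-(v)$ its in-degree in $G$. Then $d^-(v)\ge k$, and the conductance bound for $\{v\}$ gives $d^-(v)\ge\phi d(v)$.

\subsection{Dividing the Arcs}

For $X\subseteq V'$, put $m(X)=\min\{d(X),d(V'\setminus X)\}$. A set of arcs of $G[V']$ is \emph{$\psi$-expanding} if at least $\psi m(X)$ of them enter each $X\subseteq V'$. Each peer has at most one arc from $s$ and at most one arc to $s$, and $1/k\le\phi/2$. Applying the conductance bound to $X$ if $m(X)=d(X)$, and to $X\cup\{s\}$ otherwise, shows that the arcs of $G[V']$ are $\phi/2$-expanding.

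\begin{lemma}\label{lem:sample}
Keep each arc of a $\psi$-expanding set independently with probability $q$, where $q\psi k\ge40\ln N$. With probability at least $1-N^{-2}$, the kept arcs are $q\psi/2$-expanding.
\end{lemma}
\begin{IEEEproof}
Suppose that the side attaining $m(X)$ has $n\ge1$ peers. By the Chernoff bound, $X$ fails with probability at most $\exp(-q\psi kn/8)\le N^{-5n}$. There are at most $2N^n$ such sets. Sum over $n$.
\end{IEEEproof}

Partition the arcs of $G[V']$ uniformly at random into $E_0,E_1,E_2$. By Lemma~\ref{lem:sample} and the Chernoff bound, we can fix a partition in which $E_0$ and $E_1$ are $\phi/12$-expanding, and each $v\in V'$ has at least $d^-(v)/4$ incoming arcs in $E_2$. Backbones will use $E_1$ and leaves will use $E_2$. We keep $E_0$ in reserve.

\subsection{Disjoint Backbones}

Partition $\{1,\dots,k\}$ into groups of between $16$ and $31$ indices, and choose a \emph{leader} in each group. We treat the groups in turn. Let $L(v)$ be the number of arcs of $E_1$ at $v$ used so far, and define
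\[
\eta=4000\Lambda,\qquad\omega(v)=\exp\big(\eta L(v)/d(v)\big),\qquad\Phi=\sum_{v\in V'}d(v)\omega(v).
\]
Initially $\Phi\le N^3$. We will maintain $\Phi\le N^4$, which implies
\begin{equation}\label{eq:load}
L(v)\le\phi d(v)/1000\le d^-(v)/1000.
\end{equation}
We will also use at most $d^-(v)/8$ arcs of $E_2$ into each $v$.

Consider the next group. By (\ref{eq:load}), the unused part of $E_1$ is $\phi/24$-expanding. Let $q=1/(62\eta)$. Choose disjoint random subsets $F_j$ of this part, one for each $j$ in the group, so that each arc lies in $F_j$ with probability $q$. Since $k\ge C\Lambda^2$, Lemma~\ref{lem:sample} and the Chernoff bound let us fix them so that each $F_j$ is $q\phi/48$-expanding and has at most $2qd(v)$ arcs at each $v$.

The digraph $(V',F_j)$, with unit capacities, unit sizes and volumes $qd(v)$, satisfies (E1)--(E3) with parameters $\phi/48$ and $N^2$. The tolls
\[
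\alpha(u,v)=\frac{\omega(u)+\omega(v)}{2q\Phi}
\]
sum to at most one over $F_j$. Apply Proposition~\ref{prop:backbone} to each $j$ in turn, with $Y$ the set of heads of the unused arcs out of $s$. If $i_j$ trees are still to be started, including tree $j$, then $|Y|\ge i_j$. Every peer has volume at least $qk\ge8\cdot48/\phi$, so no peer is discarded. We obtain a path $P_0^j$ from some $a_j\in Y$ to a hub, and paths $P_v^j$ from that hub to all $v\in V'$. We reserve the arc $(s,a_j)$ for tree $j$. All these paths have length $O(\Lambda)$, and
\begin{equation}\label{eq:tolls}
\alpha(P_0^j)=O\Big(\frac1{\phi qk\,i_j}\Big),\qquad\sum_{v\in V'}\alpha(P_v^j)=O\Big(\frac{\Lambda}{qk}\Big).
\end{equation}

Next, choose a set $S\subseteq V'$ for the group by including each peer independently with probability $p=400\ln N/k$. Each peer has at least $k/8$ unused incoming arcs in $E_2$, and their tails are distinct. With probability greater than $1/2$, every peer has at least $30$ such arcs with tails in $S$. With probability at least $1/2$, the sum of $\alpha(P_v^j)$ over all $v\in S$ and all $j$ in the group is at most twice its mean. Fix an $S$ with both properties.

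The \emph{backbone} of tree $j$ consists of $(s,a_j)$ and a shortest-path tree from $a_j$ in the union of $P_0^j$ and the paths $P_v^j$ for $v\in S$. It contains $S$ and has depth $O(\Lambda)$.

We check the bound on $\Phi$. The group increases $L(v)$ by at most $62qd(v)=d(v)/\eta$. Since $e^x\le1+2x$ on $[0,1]$, it increases $\Phi$ by at most $4\eta q\Phi$ times the total toll of its arcs. By (\ref{eq:tolls}), the increase of $\ln\Phi$ over this and all earlier groups is at most
\[
O\Big(\frac\eta k\Big)\sum_{i=1}^k\Big(\frac1{\phi i}+p\Lambda\Big)=O\Big(\frac{\Lambda^2\ln N}{k}\Big)\le\ln N
\]
for large $C$. Thus $\Phi\le N^4$ is maintained.

Now add leaves, using unused arcs of $E_2$ with tails in $S$. To the leader's tree, attach every peer outside its backbone. To each other tree of the group, attach every peer of the leader's backbone that it does not yet contain. Call the resulting trees $Q_j$.

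A group uses one arc of $E_2$ into $v$ if $v$ is outside its leader's backbone, and at most $30$ otherwise. The second case occurs for at most $L(v)+1$ groups. By (\ref{eq:load}), the number of used arcs of $E_2$ into $v$ is at most $k/16+30(L(v)+1)\le d^-(v)/8$, as required. After all groups are treated, at most $d^-(v)/4$ arcs into $v$ have been used in total.

\subsection{Completing and Shortening the Trees}

We use the strong form of Edmonds' theorem \cite{Edmonds}; see also \cite[Ch.~53]{Schrijver}. It states that arc-disjoint trees $Q_1,\dots,Q_k$ rooted at $s$ extend to arc-disjoint spanning trees if and only if the following holds. For every nonempty $X\subseteq V'$, the number of unused arcs entering $X$ is at least the number of trees with no vertex in $X$. We check this condition in four cases.
\begin{enumerate}
\item If $X=\{v\}$, it holds because $d^-(v)\ge k$ and each tree containing $v$ uses one arc into $v$.
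\item Suppose $2\le|X|\le12/\phi$. Each peer of $X$ has at least $3k/4$ unused incoming arcs. As $G$ is simple, at most $12/\phi\le k/4$ of these come from $X$. So at least $k$ unused arcs enter $X$.
\item If both $X$ and $V'\setminus X$ have more than $12/\phi$ peers, then at least $k$ arcs of $E_0$ enter $X$.
\item Suppose $|X|>12/\phi\ge n=|V'\setminus X|$. At most $n$ trees miss $X$, because the peers $a_j$ are distinct. At least $\phi kn/12\ge n$ arcs of $E_0$ enter $X$.
\end{enumerate}
Let $T_j$ be the resulting extension of $Q_j$. For a leader, $T_j=Q_j$.

It remains to shorten the other trees. Fix a group with leader $j_0$ and set $S$. Independently, leave each peer of $V'$ unlabeled with probability $1/2$, and otherwise label it with a uniformly random index $j\ne j_0$ of the group. The source is unlabeled. Say that $v$ \emph{swaps} if it has a label $j$, it lies outside $Q_j$, and its parent in $T_j$ is unlabeled. Such a peer is outside the leader's backbone, so it is a leaf of $T_{j_0}$ with its parent in $S$. For all swapping peers at once, exchange their incoming arcs in $T_{j_0}$ and $T_j$. The subgraphs remain arc-disjoint, and each has one arc into every peer of $V'$.

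In the leader's tree, the new parent of a swapping peer is unlabeled. That parent keeps its path from $s$, since its proper ancestors lie in the backbone and do not swap. So the leader's tree remains spanning, and its depth grows by at most one.

In tree $j\ne j_0$, all of $Q_j$ is unchanged, and a swapping peer with label $j$ now has its parent in $S\subseteq V(Q_j)$. From any peer, the new parent arcs therefore follow $T_j$ until they reach $Q_j$ or a swapping peer with label $j$. A stretch of $2n$ peers of $T_j$ outside $Q_j$ contains $n$ disjoint child--parent pairs. In each pair, independently, the child swaps with label $j$ with probability at least $1/120$. For $n=\lceil360\ln N\rceil$, the probability that none does is at most $N^{-3}$. A union bound over the starting peers and the indices $j$ gives a labeling for which every such stretch contains a swap with label $j$. Each tree of the group is then spanning, with depth $O(\Lambda)+O(\log N)$. Doing this for every group proves Theorem~\ref{thm:int}.

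\section{Conclusions}\label{sec:concl}

We have shown that, in the fluid model, every strongly connected overlay can stream at its exact capacity with delay $O(\phi^{-1}\log W)$, and that this order is tight. Hence a pairing algorithm need not keep the overlay uniformly random. The existence of full-rate trees of logarithmic depth follows as long as the conductance is bounded below and $W$ is polynomial in $N$. For simple overlays with connectivity at least $C\phi^{-2}\log^2N$, the conclusion also holds with whole chunks.

Two issues stand between these results and a protocol. First, our fluid schemes may split the stream over many trees, and Theorem~\ref{thm:int} limits this number only for highly connected overlays. Second, the trees are chosen centrally for a fixed overlay. It would be valuable to maintain them with local updates as peers join and leave.

\appendix

\subsection{Proof of Lemma~\ref{lem:dual}}

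Start with $\cL=\emptyset$ and $w'=w$. While some peer cannot be reached from $r$ by free arcs, the digraph of free arcs has a strong component $X\subseteq V$ that no free arc enters. Some arc enters $X$, since $\hat c(X)\ge1$. Add $X$ to $\cL$, and let $y_X$ be the least value of $w'$ on an arc entering $X$. Subtract $y_X$ from $w'$ on all these arcs.

Free arcs remain free and each step creates a new one, so the process ends. Strong components only merge, so $\cL$ is laminar. Each member is strongly connected by the free arcs inside it.

We construct $T_{X,v}$ by induction on $|X|$. Contract the maximal members strictly inside $X$. The free arcs still form a strongly connected digraph, so they contain a spanning tree rooted at the node containing $v$. Expand each contracted member $X'$ by $T_{X',v'}$, where $v'$ is the peer at which this tree enters $X'$, or $v'=v$ if $v\in X'$. The same construction, applied to the maximal members of $\cL$ with root $r$, gives $T^*$.

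\subsection{Proof of Proposition~\ref{prop:lower}}

There is a constant $\gamma>0$ such that, for all large $n$, some union of two Hamiltonian cycles on $n$ nodes has at least $\gamma|X|$ edges across every set $X$ with $|X|\le n/2$. This follows from Friedman's eigenvalue bound for random Hamiltonian cycles \cite{Friedman}. Orient both cycles. Replace each node by a run of $t$ peers, which both cycles visit consecutively and in the same order.

Only two arcs leave each run, and passing through a run takes $t$ hops. So, from any source, some peer is at least $t(\log n-2)=\Omega(t\log N)$ hops away.

A single run shows that $\phi\le1/(2t)$. For the reverse bound, let $|X|\le N/2$, and let $e(X)$ count the arcs crossing between $X$ and its complement in either direction. Suppose that $X$ splits $q$ runs, so that $q\le e(X)$. Let $X_0$ be the union of the runs contained in $X$. Then
\[
\gamma\big(|X|/t-q\big)\le e(X_0)\le e(X)+4q.
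\]
Hence $e(X)\ge\gamma|X|/((5+\gamma)t)$. Half of these arcs cross in each direction, so $\phi=\Omega(1/t)$.

\subsection{Cuts in Arc-Transitive Graphs}

The following lemma uses the classical atom argument of Mader \cite{Mader}.

\begin{lemma}\label{lem:atom}
In a connected simple arc-transitive graph of degree $d\ge3$, every cut with at least two vertices on each side has at least $4d/3$ edges.
\end{lemma}
\begin{IEEEproof}
Let $e(X)$ be the size of the cut at $X$. Among the sets with $2\le|X|\le N-2$ that minimize $e(X)$, take a smallest one. Then $|X|\le N/2$. Suppose that $e(X)<4d/3$.

A pair of vertices has cut size at least $2d-2\ge4d/3$, so $|X|\ge3$. Every vertex of $X$ has more than $d/2$ neighbors in $X$, since otherwise removing it would not increase the cut.

Let $X'$ be the image of $X$ under an automorphism, and suppose that $X$ and $X'$ share a vertex. They then also share a neighbor of that vertex. So $|X\cap X'|\ge2$ and $|X\cup X'|\le N-2$. By submodularity, $X\cap X'$ is also a minimizer, and hence $X=X'$.

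Thus the images of $X$ are pairwise disjoint or equal. Since $X$ contains an edge, arc-transitivity puts every edge inside an image of $X$. No edge then leaves $X$, which contradicts connectivity.
\end{IEEEproof}

\end{document}
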